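# Tight Worst-Case Bounds for Exact Gradient Inversion at Linear Width under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

SPEAR recovers a batch of $b$ inputs from the gradient of a ReLU layer. It samples candidate directions in exponential time and then selects $b$ of them greedily. We determine how far such attacks can be improved in the worst case, assuming the randomized Exponential Time Hypothesis (ETH). We consider fully connected ReLU networks whose first layer has full row rank and even width $m\ge 12b$, and whose weights are otherwise arbitrary up to a nondegeneracy condition. The attacker sees every layer's gradient and is promised that the first layer's gradient alone determines the batch.

Suppose that two labels can produce opposite residuals, as for the squared loss, and that $m=O(b)$. With $c\in[b,2^b]$ candidate directions, exact inversion then has complexity $(2c/b)^{\Theta(b)}$. Exponential time is thus needed even without false candidates, and *the complexity with no bound on $c$ is $2^{\Theta(b^2)}$*. Without opposite residuals, for example for cross-entropy with one-hot labels, we prove a lower bound of $2^{\Omega(b)}$. The hard batches depend on the weights.

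## 1 Introduction

**Gradient Inversion** is the task of recovering a client's private batch from the update it shares in federated learning. Dimitrov et al. [1] showed with SPEAR that an honest-but-curious server can do this exactly. The weight gradient of a linear layer has rank at most $b$, and a subsequent ReLU makes one of its factors sparse. SPEAR finds the sparse directions using about $2^b$ samples on a wide layer, and assembles a batch from them by greedy swaps.

**The Cost of Exactness** SPEAR++ [2] replaces sampling by continuous optimization and empirically handles much larger batches. This raises the question of whether an efficient attack could succeed whenever the gradient determines the batch. Hardness results for sparse factorization [3] do not answer it. A gradient is not an arbitrary matrix: its zeros are tied to the inputs through public weights, and the other layers supply further equations. Moreover, a reduction that describes an honest server should not design the weights.

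**This Work: Lower Bounds for a Given Network** We encode hard problems in the batch alone. Our reductions take a network as input and compute the complete gradient of a batch that they do not know. The central example is a family of batches, one for each tournament on $b/2$ vertices, that all have the same gradient. A further $O(b)$ neurons then single out one tournament by a hard condition on its $\Theta(b^2)$ edges.

**Main Contributions:** All results below concern the nondegenerate networks of Sec. 3.1 with even width $m\ge12b$. The time lower bounds assume randomized ETH.

- An unconditional example of $2^{b(b-2)/8}$ batches that share their full gradient and meet SPEAR's rank and sparsity conditions, for losses with opposite residuals (Corollary 3.5).
- For the same losses, a lower bound of $(2c/b)^{\Omega(b)}$ for uniquely determined batches with $c$ candidates. Exhaustive search matches it when $m=O(b)$ (Theorems 5.2 and 5.3).
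- A lower bound of $2^{\Omega(b)}$ that does not need opposite residuals. If the input dimension is at least $m+b$, it holds even for recovering one input to within 20% relative error (Theorem 5.4).

## 2 Method Overview

**Setting** The network computes $g(\mathrm{ReLU}(Wx+\theta))$. Here $W\in\mathbb R^{m\times n}$, and $g$ is a fully connected ReLU network of any depth with an affine last layer and $K$ outputs. We allow $g$ to be a single affine layer. The loss $\mathcal L$ is summed over $b$ labelled inputs, and $\mathrm{ReLU}'(0)=0$.

Write $\tilde x=(x,1)$ and $\tilde W=(W\,|\,\theta)$. For a batch $X\in\mathbb R^{n\times b}$, let $Z=\tilde W\tilde X$ and $D=\partial\mathcal L/\partial Z$. The first layer's weight and bias gradients form the matrix
$$G=D\tilde X^\top,\qquad\text{where } D_{jl}=0\text{ whenever }Z_{jl}\le0 .$$
SPEAR accepts a reconstruction when its score $\lambda$ equals $1$, meaning that $D_{jl}\neq0$ exactly when $Z_{jl}>0$. The *full gradient* consists of the gradients of all weights and biases.

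**Well-Posed Instances** A *solution* of $G$ is a batch $X'\in\mathbb R^{n\times b}$ such that $G=D'\tilde X'^\top$ for some $D'$ that vanishes wherever $\tilde W\tilde X'\le0$. Any batch of size $b$ with first-layer gradient $G$ is a solution, whatever its labels. An instance is *well-posed* if $G$ has rank $b$, $Z$ has no zero entry, and $X$ is the only solution up to ordering. On such instances, any obstacle to recovery is computational.

**Candidates** A *candidate* is a line $\mathbb Rd$ in the column space of $G$ with two properties:

1. It consists of all vectors in that space that vanish on some set of $b-1$ coordinates.
2. Some $x$, with $\tilde x$ in the row space of $G$, activates every neuron in the support of $d$.

The first property describes the directions that SPEAR samples. The second is a filter that a linear program can test and that every true direction passes. It takes the place of SPEAR's sparsity threshold.

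**Outline** We first arrange for the full gradient to depend on the batch only through a $b\times b$ moment matrix, and classify the batches behind two particular matrices (Sec. 3). We then add constraints that leave a single batch, which encodes a satisfying assignment (Sec. 4). Sec. 5 derives the bounds. Proofs not given in the text are in App. A.

## 3 Encoding Moment Matrices as Gradients

### 3.1 Nondegenerate Networks

**Definition 3.1.** Let $W$ have rank $m$. An *anchor* consists of a label and a vector $y^\circ\in\mathbb R^m_{\ge0}$ with support $A$, where $1\le|A|\le m/4$, such that:

1. No hidden pre-activation of $g$ vanishes at $y^\circ$. We write $J$ for the Jacobian of $g$ there.
2. The columns of $J$ indexed by $A$ span the column space of $J$.
3. The vector $h=J^\top\delta$ has no zero entry, where the *residual* $\delta$ is the derivative of the loss at the output $g(y^\circ)$.

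The anchor is *two-sided* if a second label has residual $-\delta$ at the same output. A network with an anchor is *nondegenerate*.

**Lemma 3.2.** *Let $4K\le m\le n$, let the parameters be independent with densities, and let $y^\circ$ be the indicator vector of the first $K$ neurons. Almost surely, either some hidden layer of $g$ is entirely inactive at $y^\circ$, or both of the following hold.*

- *With a label fixed in advance, $y^\circ$ is an anchor for the squared loss and, if $K\ge2$, for softmax cross-entropy.*
- *With suitable labels, $y^\circ$ is a two-sided anchor for the squared loss and, if $K\ge 2$, for cross-entropy with soft labels.*

Under a symmetric initialization, a layer of width $w$ is entirely inactive with probability $2^{-w}$. For the binary logistic loss with hard labels, an anchor on the decision boundary is two-sided.

In complexity statements, all numbers are rational and time is counted in bit operations. In particular, $\delta$ is the rational vector returned by the client's loss routine. A *network family* is a possibly randomized algorithm that, given an even $b$, outputs in time $\mathrm{poly}(b)$ a network of even width $m\ge12b$, an anchor and its residual.

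### 3.2 Programs and Decompositions

Let $b=2k$. We write vectors in $\mathbb R^b$ as $v=(\alpha,\beta)$ with $\alpha,\beta\in\mathbb R^k$, and set $\omega(v)=\sum_i\alpha_i$.

A *program* is a list of at most $3b$ integer linear forms on $\mathbb R^b$, each marked as a *switch* or a *check*. It always contains the $2k$ *base switches* $2\alpha_i-\omega$ and $\beta_i$, for $i\in[k]$.

A *pattern* is a vector $p$ with $\omega(p)=1$ at which every switch equals $\pm1$. The base switches force $p=(e_i,\beta)$ with $\beta\in\{\pm1\}^k$, and we call $i$ the *class* of $p$. A pattern *passes* if every check is positive at it.

A *decomposition* of an invertible $b\times b$ matrix $M$ is an identity
$$M=\sum_{l=1}^b\gamma_l\,p_lv_l^\top \tag{1}$$
with real $\gamma_l$, patterns $p_l$, and vectors $v_l$ such that:

- $\omega(v_l)=1$;
- every switch has the same nonzero sign at $v_l$ as at $p_l$;
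- every check is positive at $v_l$.

Since $M$ is invertible, the $\gamma_l$ are nonzero and the $p_l$ are linearly independent. Multiplying (1) by the vector $(\mathbf 1,0)$ gives
$$M(\mathbf 1,0)=\sum_l\gamma_lp_l. \tag{2}$$
A decomposition is *plain* if $v_l=p_l$ and $\gamma_l=\pm1$ for all $l$. We ignore the order of its terms.

**Theorem 3.3.** *Suppose we are given a network of even width $m\ge12b$ with an anchor, a program, and an invertible $M$. In polynomial time we can compute an injective linear map $\xi:\mathbb R^b\to\mathbb R^n$ and a vector $\Gamma$, shaped like the full gradient and with first-layer part $G$ of rank $b$, such that:*

*(a) Every solution of $G$ has the form $(\xi(v_l))_l$ for a decomposition of $M$.*

*(b) The number of candidates is at most the number of patterns.*

*(c) Take a plain decomposition, and suppose that all $\gamma_l=1$ or that the anchor is two-sided. Give the input $\xi(p_l)$ the label with residual $\gamma_l\delta$. Then $\Gamma$ is the full gradient of this batch. Its matrices $X$ and $D$ have rank $b$, $Z$ has no zero entry, and $\lambda=1$. Each column of $D$ has exactly $m/2$ zeros, and the rows containing those zeros have rank $b-1$.*

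Computing $\Gamma$ requires no knowledge of a decomposition. If $M$ has exactly one decomposition, and it is as in (c), then $\Gamma$ is a well-posed instance.

### 3.3 Hiding a Tournament

A *tournament* is a skew-symmetric $k\times k$ matrix $T$ with off-diagonal entries $\pm1$. Define
$$p_i^\pm(T)=(e_i,\;Te_i\pm e_i),\qquad M_{\rm tour}=2\begin{pmatrix}0&I\\ I&0\end{pmatrix}.$$

**Theorem 3.4.** *For any program, the decompositions of $M_{\rm tour}$ are exactly*
$$M_{\rm tour}=\sum_{i=1}^k\Big(p_i^+(T)\,p_i^+(T)^\top-p_i^-(T)\,p_i^-(T)^\top\Big),$$
*where $T$ ranges over the tournaments for which all $p_i^\pm(T)$ are passing patterns.*

*Proof.* The displayed sum equals $2\begin{pmatrix}0&I\\ I&T+T^\top\end{pmatrix}$, which is $M_{\rm tour}$ for every tournament.

Conversely, take any decomposition and put $f_i=(0,e_i)$. Row $i$ of (1) reads
$$\sum_{l:\ p_l\text{ has class }i}\gamma_lv_l=2f_i .$$
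So class $i$ is nonempty, and applying $\omega$ shows that its coefficients sum to zero. Each class therefore has at least two terms. As $b=2k$, each has exactly two.

The two vectors $v_l$ of class $i$ differ by a multiple of $f_i$, so their patterns agree in every $\beta_t$ with $t\ne i$. The patterns are distinct, so they differ in $\beta_i$. We can thus write them as $a_i\pm f_i$, with coefficients $\pm\gamma_i$ and $a_i=(e_i,Te_i)$. Here $T$ has zero diagonal and entries $\pm1$ elsewhere.

Eq. (2) becomes $(0,2\cdot\mathbf 1)=\sum_i2\gamma_if_i$, so every $\gamma_i=1$. The vectors $v_l$ of class $i$ are therefore $\mu_i\pm f_i$ for some $\mu_i$, and
$$M_{\rm tour}=2\sum_i\big(a_if_i^\top+f_i\mu_i^\top\big).$$
Row $k+t$ gives $\mu_t=(e_t,-T^\top e_t)$. For $i\ne t$, the switch $\beta_i$ equals $T_{it}$ at $a_t\pm f_t$ and $-T_{ti}$ at $\mu_t\pm f_t$. These signs agree, so $T$ is a tournament and $\mu_t=a_t$. The decomposition is thus plain, and its patterns pass. ∎

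Using only the base switches, we obtain the following.

**Corollary 3.5.** *Let $b$ be even. Every network of even width $m\ge12b$ with a two-sided anchor has $2^{b(b-2)/8}$ distinct batches with the same full gradient, each having the properties in Theorem 3.3(c).*

All these batches satisfy the hypotheses of Theorems 3.2 and 3.3 of [1]. Under those hypotheses, neither $\lambda=1$ nor an exact match of the full gradient certifies a reconstruction.

### 3.4 Hiding a Hadamard Matrix

Tournaments use residuals of both signs. With a single label, we use orthogonality instead. A *Hadamard matrix* has columns $w_1,\dots,w_k\in\{\pm1\}^k$ with $\sum_iw_iw_i^\top=kI$. Let $M_{\rm had}=2\,\mathrm{diag}(I,kI)$.

**Theorem 3.6.** *Suppose the program contains the $2k$ checks $(2k+1)\omega\pm2k\beta_t$. Then the decompositions of $M_{\rm had}$ are exactly the plain ones with all $\gamma_l=1$ and passing patterns $(e_i,\pm w_i)$, $i\in[k]$, where the $w_i$ form a Hadamard matrix.*

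## 4 Hardness of Finding and Selecting Candidates

A *balance system* of size $N$ has $N$ variables $u_1,\dots,u_N\in\{\pm1\}$ and at most $N$ equations. Each equation sets a signed sum of four distinct variables to zero, and each variable occurs. The system is *rigid* if it has exactly two solutions, $u$ and $-u$.

Randomized ETH asserts that, for some $\eta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\eta N})$.

**Lemma 4.1.** *Under randomized ETH, no bounded-error algorithm solves rigid balance systems in time $2^{o(N)}$.*

**Finding Directions** Our first program hides the solution in the candidates themselves. There are only $b$ of them, so no selection is needed.

**Lemma 4.2.** *From a rigid system of size $N$ and an integer $k\ge2N$, we can compute in time $\mathrm{poly}(k)$ a program with exactly $b=2k$ patterns, under which $M_{\rm tour}$ has exactly one decomposition. A solution of the system can be read from it.*

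**Selecting Directions** In our second program the patterns are easy to list, and the difficulty lies in choosing $b$ of them.

**Lemma 4.3.** *From a rigid system of size $N$ and integers $s\ge1$ and $k\ge64s$ with $ks\ge10N$, we can compute in time $\mathrm{poly}(k)$ a program with at most $16^sb$ patterns, under which $M_{\rm tour}$ has exactly one decomposition. A solution of the system can be read from it. The patterns can be listed in time $16^s\,\mathrm{poly}(k)$.*

## 5 Final Bounds and Complexity Analysis

### 5.1 Exhaustive Search

The rank condition that SPEAR assumes holds on every well-posed instance.

**Lemma 5.1.** *In a well-posed instance, for each $i$, the rows of $D$ indexed by the neurons inactive on $x_i$ have rank $b-1$. Hence every column of $D$ spans a candidate.*

Running both stages of SPEAR exhaustively therefore always succeeds.

**Theorem 5.2.** *A well-posed instance with at most $c$ candidates can be solved in time $\binom m{b-1}+\binom cb$, up to a factor polynomial in the input length. For $m=O(b)$, this is $(2c/b)^{O(b)}$. With no promise on $c$, it is $2^{O(b^2)}$.*

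### 5.2 Lower Bounds

An *attack* is a randomized algorithm that receives the network, the full gradient and the multiset of labels. It must succeed with probability at least $2/3$ on every instance under consideration.

**Theorem 5.3.** *Assume randomized ETH and fix a network family with two-sided anchors. Let $c=c(b)$ be computable in time $\mathrm{poly}(b)$, with $b\le c\le2^b$ for large $b$ and $c(b+2)=O(c(b))$. Then no attack recovers the batch in time $(2c/b)^{o(b)}$ on all well-posed instances with at most $c$ candidates.*

For such families with $m=O(b)$, the two theorems determine the exponent up to a constant factor:

| Bound on the number of candidates | Worst-case time |
|---|---|
| $b$ | $2^{\Theta(b)}$ |
| $b^2$ | $2^{\Theta(b\log b)}$ |
| $2^{\lceil\sqrt b\rceil}$ | $2^{\Theta(b^{3/2})}$ |
| none | $2^{\Theta(b^2)}$ |

Dimitrov et al. introduce greedy selection to avoid enumerating $\binom cb$ subsets. In the worst case, that enumeration already has the optimal exponent up to a constant. In particular, under the assumptions of Theorem 5.3, every attack running in time $2^{O(b)}$ fails on some well-posed batches.

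**Theorem 5.4.** *Assume randomized ETH and fix any network family. No attack recovers the batch in time $2^{o(b)}$ on all well-posed instances whose inputs share one label. If $n\ge m+b$, the same holds for outputting a single $\hat x$ with $\|\hat x-x_l\|_2\le\|x_l\|_2/5$ for some input $x_l$ of the batch.*

The second statement also constrains approximate attacks, such as gradient matching [4].

## 6 Related Work

**Gradient Inversion Attacks** The closest works are SPEAR [1] and SPEAR++ [2]. The algorithm of Theorem 5.2 is the naive variant described in [1], with a different filter. Our addition there is Lemma 5.1, which makes it complete. Wang et al. [5] prove approximate recovery for wide networks with random weights. Li et al. [6] model inversion as a hidden subset sum problem and analyse the cost of particular attacks. We know of no earlier time lower bound against arbitrary attacks in SPEAR's setting. Distinct batches with matching gradients are studied as data forging [7, 8]. Corollary 3.5 gives $2^{\Omega(b^2)}$ of them within SPEAR's full-rank, half-sparse regime.

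**Structured Matrix Factorization** Dictionary learning is NP-hard [3]. Arora et al. [9] prove an ETH lower bound for nonnegative factorization whose exponent is linear in the rank. Slawski et al. [10] find a binary factor by enumerating the hypercube vertices in an affine subspace, which play the role of our patterns. These works do not require the matrix to be the gradient of a given network. Wurm [11] proves hardness for a question about inverting network outputs, with the network constructed by the reduction.

**Techniques** Lemma 4.1 combines isolation [12] and sparsification [13] with a standard type of one-in-three gadget. The colouring in Lemma 4.3 is a harmonious colouring [14], a tool used for quadratic-exponent lower bounds by Agrawal et al. [15]. Merging equations by positional notation is the classical subset-sum device.

## 7 Limitations

Our hard batches depend on the weights. The bounds therefore give no privacy guarantee for natural data, and they are consistent with the performance reported in [2]. The construction needs $n\ge m$ and uses numbers with polynomially many bits. We do not treat inputs on a fixed pixel grid, and we report no experiments.

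The bound $2^{\Omega(b^2)}$ needs opposite residuals. For cross-entropy with one-hot labels and at least three classes, we prove only $2^{\Omega(b)}$. Our upper bound applies when the first layer determines the batch. It does not cover batches that are determined only by several layers together.

## 8 Conclusion

A gradient can determine its batch uniquely and still be intractable to invert, on weights that the reduction does not choose. Under randomized ETH, for nondegenerate networks of linear width $m\ge12b$ with opposite residuals, the worst-case cost is $2^{\Theta(b)}$ without false candidates and $2^{\Theta(b^2)}$ in general. Faster guarantees for SPEAR and its successors must therefore assume more about the batch than low rank, sparsity and uniqueness.

## References

[1] D. I. Dimitrov, M. Baader, M. N. Müller, M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. NeurIPS, 2024.

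[2] A. Bakarsky, D. I. Dimitrov, M. Baader, M. Vechev. SPEAR++: Scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200, 2025.

[3] A. M. Tillmann. On the computational intractability of exact and approximate dictionary learning. IEEE Signal Processing Letters 22(1).

[4] J. Geiping, H. Bauermeister, H. Dröge, M. Moeller. Inverting gradients: How easy is it to break privacy in federated learning? NeurIPS, 2020.

[5] Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. arXiv:2212.03714, 2022.

[6] Q. Li et al. Perfect gradient inversion in federated learning: A new paradigm from the hidden subset sum problem. arXiv:2409.14260, 2024.

[7] A. Thudi, H. Jia, I. Shumailov, N. Papernot. On the necessity of auditable algorithmic definitions for machine unlearning. arXiv:2110.11891, 2021.

[8] M. Suliman et al. Towards a re-evaluation of data forging attacks in practice. arXiv:2411.05658, 2024.

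[9] S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization, provably. STOC, 2012.

[10] M. Slawski, M. Hein, P. Lutsik. Matrix factorization with binary components. arXiv:1401.6024, 2014.

[11] A. Wurm. Security properties of neural networks as decision problems. arXiv:2609.39768, 2026.

[12] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. JCSS 74, 2008.

[13] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS 63, 2001.

[14] S.-M. Lee, J. Mitchem. An upper bound for the harmonious chromatic number of a graph. Journal of Graph Theory 11, 1987.

[15] A. Agrawal, D. Lokshtanov, S. Saurabh, M. Zehavi. Split contraction: The untold story. STACS, 2017.

## A Deferred Proofs

### Proof of Lemma 3.2

Almost surely $W$ has rank $m$, and condition 1 holds because the biases have densities.

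Let $W_2$ be the first weight matrix of $g$. Then $J=PW_2$, where $P$ is one of finitely many matrices, one per activation pattern, none of which involves $W_2$. Each has rank at most $K$, so almost surely $P$ maps the first $K$ columns of $W_2$ to a spanning set of its range. This gives condition 2.

Similarly, column $j$ of $J$ is the last weight matrix applied to one of finitely many vectors that do not involve that matrix. If every hidden layer has an active neuron, this vector is a nonzero polynomial in the other weights. So almost surely $J_j\neq0$ and, for $K\ge2$, $J_j$ is not a multiple of $\mathbf 1$.

The output bias does not affect $J$. It gives $\delta$ a density, on $\mathbb R^K$ for the squared loss and on $\mathbf 1^\perp$ for cross-entropy. Hence $J_j^\top\delta\ne0$ almost surely, which is condition 3.

For the squared loss, reflecting the label about the output negates $\delta$. For cross-entropy with predicted distribution $\pi$, the soft labels $\pi\mp t\delta$ have residuals $\pm t\delta$ for small $t>0$. ∎

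### Proof of Theorem 3.3

**Construction.** Declare $|A|$ neurons outside $A$ to be *dead*. The remaining set $F$ has even size $m-2|A|\ge6b$. Split it into pairs and assign one pair to each form of the program. Assign the check $\omega$ to surplus pairs, which changes neither patterns nor decompositions.

Choose a matrix $C$ with $J_AC=J_F$. For $\varepsilon>0$, define linear maps $z,\sigma,y:\mathbb R^b\to\mathbb R^m$ as follows.

| Neurons | $z$ | $\sigma$ | $y$ |
|---|---|---|---|
| pair of a switch $\zeta$ | $\pm\varepsilon\zeta$ | $(\omega\pm\zeta)/2$ | $\varepsilon(\omega\pm\zeta)/2$ |
| first neuron of a check $\zeta$ | $\varepsilon\zeta$ | $\omega$ | $\varepsilon\zeta$ |
| second neuron of a check $\zeta$ | $-\varepsilon\zeta$ | $0$ | $0$ |
| dead neuron $j$ | $-(1+\lvert\theta_j\rvert)\omega$ | $0$ | $0$ |
| the block $A$ | $\omega\,y_A^\circ-Cy_F$ | $\omega\mathbf 1$ | $\omega\,y_A^\circ-Cy_F$ |

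For every pattern $p$ we have $J(y(p)-y^\circ)=0$. Moreover, $y(p)-y^\circ$ is $\varepsilon$ times a vector whose norm has a computable bound of polynomial bit length. The hidden pre-activations of $g$ are nonzero at $y^\circ$, and both their values there and their Lipschitz bounds have polynomial bit length. We can therefore compute an $\varepsilon$ such that, for all patterns $p$, we have $y_A(p)>0$ and $g$ has the same activation pattern at $y(p)$ as at $y^\circ$. It follows that $g(y(p))=g(y^\circ)$.

Set
$$\xi(v)=W^\top(WW^\top)^{-1}\big(z(v)-\omega(v)\theta\big),\qquad\tilde\xi(v)=(\xi(v),\omega(v)).$$
Then $\tilde W\tilde\xi=z$. At a dead neuron, $(W\xi(v))_j=-(1+|\theta_j|+\theta_j)\,\omega(v)$, and the coefficient is nonzero. So $W\xi(v)$ determines $\omega(v)$, then $z(v)$, and then $v$ through the base switches. Thus $\xi$ is injective. The map $\sigma$ is also injective, since its coordinates include $\alpha_i$ and $(\omega\pm\beta_t)/2$.

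Viewing these maps as matrices, define
$$G=\mathrm{diag}(h)\,\sigma\,M\,\tilde\xi^\top ,$$
which has rank $b$.

Now consider a layer of $g$, with all activation patterns frozen as at $y^\circ$. Let $e$ be the vector obtained by backpropagating $\delta$ to this layer's pre-activations. The layer's input, with a $1$ appended, is an affine function of $y(v)$. On the hyperplane $\omega(v)=1$ it therefore equals $a(v)$ for a computable linear map $a$. Define this layer's part of $\Gamma$ as $e\,a\big(M(\mathbf 1,0)\big)^\top$.

**Part (c).** At a passing pattern $p$, the table shows that $z(p)$ has no zero entry, that $\sigma(p)$ is the indicator of $z(p)>0$, and that $y(p)=\mathrm{ReLU}(z(p))$. Every input $\xi(p_l)$ therefore has output $g(y^\circ)$ and residual $\gamma_l\delta$.

Column $l$ of $D$ is then $\gamma_l\,h\odot\sigma(p_l)$, so the first-layer gradient is $G$ by (1). A later layer has gradient $\sum_l\gamma_l\,e\,a(p_l)^\top$, which agrees with $\Gamma$ by (2).

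The ranks of $X$ and $D$ follow from injectivity. The active neurons are those in $A$ and one from each pair, which makes $m/2$ in total. Since $h$ has no zero entry, $\lambda=1$. Finally, if $p$ has class $i$, the coordinates of $\sigma$ that vanish at $p$ include $\alpha_j$ for $j\ne i$ and $(\omega-\beta_t(p)\beta_t)/2$ for all $t$. These are $b-1$ independent forms, and the $p_l$ form a basis. The corresponding rows of $D$ thus have rank $b-1$, which is the maximum for rows sharing a zero column.

**Parts (a) and (b).** Suppose that $q\ne0$ and that $z(v)>0$ on the support of $\sigma(q)$. At most one neuron of each switch pair is active at $v$, so $\zeta(q)=\pm\omega(q)$ for every switch $\zeta$. If $\omega(q)=0$, the base switches would force $q=0$. Hence $q=\omega(q)p$ for a pattern $p$. The column space of $G$ is the range of $\mathrm{diag}(h)\sigma$ and its row space is the range of $\tilde\xi$, so this proves (b).

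The support of $\sigma(p)$ contains the neuron of sign $\zeta(p)$ for each switch, and the first neuron of each check. So $p$ and $v$ satisfy the sign conditions of a decomposition.

Now let $G=D'\tilde X'^\top$ be a solution. As $G$ has rank $b$, the columns of $D'$ and $\tilde X'$ are bases of its column and row spaces. They therefore have the forms $h\odot\sigma(q_l)$ and $\tilde\xi(v_l)$, with $q_l\neq0$ and $\omega(v_l)=1$. Injectivity gives $M=\sum_lq_lv_l^\top$, and the preceding two paragraphs show that this is a decomposition. ∎

*Remark.* The proof is unchanged if we add to $\xi$ any rational linear map into $\ker W$.

### Proof of Theorem 3.6

Summing $pp^\top$ over the vectors $(e_i,\pm w_i)$ gives $M_{\rm had}$, which proves one direction.

Conversely, row $i$ of a decomposition reads $\sum_{\text{class }i}\gamma_lv_l=2(e_i,0)$. No $\beta(v_l)$ has a zero entry, so each class has at least two terms, and hence exactly two. Denote them by superscripts $\pm$. Then
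$$\gamma_i^++\gamma_i^-=2,\qquad r_i:=\gamma_i^+\beta(v_i^+)=-\gamma_i^-\beta(v_i^-).$$
Coefficients of opposite signs would make the two patterns equal. So both coefficients are positive, and the patterns are $(e_i,\pm w_i)$ with $w_i=\mathrm{sign}(r_i)$. One of the two coefficients is at most $1$, so the checks give $|(r_i)_t|<1+\frac1{2k}$ for all $t$.

The lower right block of (1) says that $\sum_iw_ir_i^\top=kI$. Its diagonal gives $\sum_i|(r_i)_t|=k$, and therefore
$$\sum_i|(r_i-w_i)_t|=2\sum_i\max\{|(r_i)_t|-1,\,0\}<1 .$$
The integer matrix $\sum_iw_iw_i^\top-kI=\sum_iw_i(w_i-r_i)^\top$ thus has all entries in $(-1,1)$, so it vanishes. The $w_i$ form a Hadamard matrix, and their independence gives $r_i=w_i$.

Eq. (2) yields $\sum_i(\gamma_i^+-\gamma_i^-)w_i=0$, so all coefficients equal $1$ and $\beta(v_i^\pm)=\pm w_i$. The lower left block of (1) yields $\sum_iw_i\big(\alpha(v_i^+)-\alpha(v_i^-)\big)^\top=0$. Together with row $i$, this gives $\alpha(v_i^\pm)=e_i$. The decomposition is plain, and its patterns pass. ∎

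### Proof of Lemma 4.1

We use two published results.

- *Isolation* [12]. If satisfiability of 3-CNFs with at most one satisfying assignment has a randomized $O(2^{\eta N})$-time algorithm for every $\eta>0$, then so does 3-SAT.
- *Sparsification* [13]. For every $\eta>0$, a 3-CNF on $N$ variables can be rewritten in time $2^{\eta N}\mathrm{poly}(N)$ as a disjunction of at most $2^{\eta N}$ 3-CNFs on the same variables, each with $O_\eta(N)$ clauses.

To turn a 3-CNF into a balance system, add a reference variable $u_0$. Call a variable true if it equals $u_0$, and represent negation by a minus sign. Write $R(\ell_1,\ell_2,\ell_3)$ for the equation $\ell_1+\ell_2+\ell_3+u_0=0$, which says that exactly one of the three literals is true. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$, in which literals may repeat, by
$$R(\ell_1,o_1,o_2),\quad R(\ell_2,o_1,o_3),\quad R(o_2,o_3,o_4),\quad R(o_1,\neg\ell_3,o_5),$$
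with five new variables.

For any values of $\ell_1$ and $\ell_2$, the first three equations have exactly one solution, and it has $o_1=\neg(\ell_1\vee\ell_2)$. The fourth equation then has one solution if the clause holds and none otherwise. A uniquely satisfiable formula with $O(N)$ clauses thus becomes a rigid system of size $O(N)$.

Suppose rigid systems could be solved in time $2^{o(N)}$. Given a formula with at most one satisfying assignment, sparsify it and convert each piece. Run the solver on each system with a time limit of $O(2^{\eta N})$ and verify its output. A satisfiable piece is uniquely satisfiable, so this decides the formula in time $2^{2\eta N}\mathrm{poly}(N)$ for every $\eta>0$. By isolation, this contradicts randomized ETH. ∎

### Pinning Entries of a Tournament

The next two proofs share one device. Declare some pairs $\{t,i\}\subset[k]$ to be *free*. Let $P$ be skew-symmetric, zero on the diagonal and on free pairs, and $\pm1$ elsewhere. Add the $k$ switches
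$$\beta_t-2\sum_iP_{ti}\alpha_i,\qquad t\in[k].$$
At $(e_i,\beta)$ with $\beta\in\{\pm1\}^k$, they all equal $\pm1$ exactly when $\beta_t=P_{ti}$ for every $t$ with $P_{ti}\ne0$. We call these coordinates *pinned* in class $i$. Nonzero entries of $P$ that we do not specify are arbitrary.

### Proof of Lemma 4.2

Call $1,\dots,N$ the left side, and call $t'=N+t$ for $t\in[N]$ the right side. The free pairs are $\{i,t'\}$ for $i,t\in[N]$ with $i\ne t$. Set $P_{i'i}=1$ and $P_{ii'}=-1$.

For each equation and each side, let $E(\beta)$ be the equation's signed sum evaluated on that side's coordinates of $\beta$. Add the two switches $E(\beta)+\sum_i\kappa_i^\pm\alpha_i$, with the following constants.

- If $i$ lies on the opposite side, put $\kappa_i^\pm=\pm1$. In class $i$, both switches lie in $\{\pm1\}$ exactly when $E(\beta)=0$.
- For any other $i$, all terms of $E$ except a possible term $\pm\beta_i$ are pinned in class $i$. Let $\pi_i$ be the sum of the pinned terms. Put $\kappa_i^\pm=-\pi_i$ if $\beta_i$ occurs in $E$, and $\kappa_i^\pm=1-\pi_i$ otherwise. The switches then impose no further condition in class $i$.

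The program has at most $3k+4N\le3b$ forms and no checks.

In a left class $i$, the right coordinates must solve the system with $\beta_{i'}=1$. By rigidity, $\beta_{t'}=u_iu_t$ for all $t\in[N]$. In a right class $t'$, the left coordinates must solve it with $\beta_t=-1$, so $\beta_i=-u_iu_t$ for all $i\in[N]$. In every class $j\in[k]$, the coordinate $\beta_j$ is unrestricted and all remaining coordinates are pinned.

There are thus exactly $2k$ patterns. They are the vectors $p_j^\pm(T)$ for the tournament that extends $P$ by $T_{t'i}=u_iu_t=-T_{it'}$. By Theorem 3.4 they give the only decomposition, and $(T_{t'1})_{t\in[N]}$ solves the system. ∎

### Proof of Lemma 4.3

**A graph of local constraints.** Create a node for each equation and for each occurrence of a variable. Join each occurrence to its equation, and join the occurrences of each variable in a path. This simple graph has at most $5N$ nodes and maximum degree $4$.

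Each edge carries a value $\pm1$. An occurrence node requires its incident values to be equal, and an equation node requires its equation to hold. One occurrence of $u_1$ also requires its value to be $1$. By rigidity, exactly one assignment to the edges meets all requirements. Each node imposes at most three linear equations.

**Embedding the graph.** We colour the nodes one at a time with colours in $[k]$, maintaining three properties:

1. Each colour is used at most $s$ times.
2. Nodes at distance at most two have different colours.
3. No two edges with both ends coloured have the same pair of colours.

For a new node, the first property excludes fewer than $5N/s\le k/2$ colours, and the second excludes at most $16$. For each of its at most four coloured neighbours, we also exclude the at most $4s$ colours already paired with that neighbour's colour. The new edges then have colour pairs not used before. These pairs also differ from each other, because the neighbours have distinct colours. Fewer than $k/2+16+16s\le k$ colours are excluded in total, so the procedure succeeds.

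The edges now correspond to distinct pairs in $[k]$. Declare these pairs free and pin the rest. Each $i\in[k]$ lies in at most $4s$ free pairs. We add no further switches, so there are at most $k\,2^{4s+1}=16^sb$ patterns, and they can be listed directly.

**The checks.** Let the value of a free pair $t<i$ be $T_{ti}$. It appears as $\beta_t$ in class $i$ and as $-\beta_i$ in class $t$. The requirements of the nodes of colour $i$ thus become at most $3s$ equations $E_0=E_1=\dots=0$ on the patterns of class $i$, with the constant $1$ written as $\omega$. Each $E_r$ is an integer form that does not involve $\beta_i$, and $|E_r|\le4$ on all patterns.

Put $F_i=\sum_r5^rE_r$. On patterns, $|F_i|<5^{3s}$. Also, $F_i=0$ only if every $E_r=0$, since otherwise the first nonzero $E_r$ would be divisible by $5$. Add the checks
$$\omega\pm F_i+5^{3s}(\omega-\alpha_i),\qquad i\in[k]. \tag{3}$$
Outside class $i$, both checks with index $i$ are positive. In class $i$, both are positive exactly when the integer $F_i$ is zero.

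The program has $5k\le3b$ forms. By Theorem 3.4, its decompositions correspond to the edge assignments that meet all requirements. There is exactly one, and it displays $u$. ∎

### Proof of Lemma 5.1

These rows vanish in column $i$, so their rank is at most $b-1$. If it is smaller, their kernel contains a vector $q\ne0$ with $q_i=0$. For small $t$, replace the column $d_i$ of $D$ by $d_i+tDq$. For $l\ne i$, replace
$$d_l\ \text{ by }\ (1-tq_l)\,d_l,\qquad x_l\ \text{ by }\ \frac{x_l-tq_lx_i}{1-tq_l}.$$
The product $D\tilde X^\top$ is unchanged. Since $Z$ has no zero entry, all activation patterns are unchanged for small $t$, and each new column still vanishes on its inactive neurons. The inputs are distinct because $\tilde X$ has rank $b$, so any $x_l$ with $q_l\ne0$ moves with $t$. This gives infinitely many solutions, a contradiction.

Choosing $b-1$ independent rows among these shows that $\mathbb Rd_i$ has the first property of a candidate. The input $x_i$ witnesses the second. ∎

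### Proof of Theorem 5.2

Enumerate all sets of $b-1$ coordinates, and list the candidates by linear algebra and linear programming. For each set of $b$ independent candidates $d_1,\dots,d_b$, solve $G=\sum_ld_lr_l^\top$ for the unique vectors $r_l$. Discard the set if some $r_l$ has last coordinate zero. Otherwise, rescale each $r_l$ to the form $\tilde x_l$ and test whether $x_l$ activates the support of $d_l$.

Every accepted batch is a solution, and the true batch is accepted by Lemma 5.1. For the estimates, use $\binom m{b-1}\le2^m$ and $\binom cb\le(ec/b)^b$, and note that there are never more than $2^m$ candidates. ∎

### Proof of Theorem 5.3

Put $\varphi(b)=b\log_2(2c/b)$. Given a rigid system of size $N$, choose the least even $b\ge b_0$ with $\varphi(b)\ge5120N$, where $b_0\ge128$ is a constant beyond which $b\le c\le2^b$. The growth condition on $c$ gives $b\le\varphi(b)=O(N)$, and $b\to\infty$ with $N$. Let $k=b/2$.

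If $c<16b$, then $\varphi(b)<10k$. So $k\ge2N$, and Lemma 4.2 applies.

Otherwise, let
$$s=\min\{\lfloor\log_{16}(c/b)\rfloor,\ \lfloor k/64\rfloor\}\ge1 .$$
We have $\log_2(2c/b)\le9\lfloor\log_{16}(c/b)\rfloor$ and $\log_2(2c/b)\le b\le256\lfloor k/64\rfloor$. Hence $ks\ge\varphi(b)/512\ge10N$, and Lemma 4.3 applies.

In both cases we obtain a program with at most $c$ patterns, under which $M_{\rm tour}$ has exactly one decomposition, and it is plain. Apply Theorem 3.3 to the family's network. In time $\mathrm{poly}(N)$, this gives the full gradient of a well-posed instance with at most $c$ candidates. Its labels are $k$ copies of each of the two anchor labels.

From the recovered batch we obtain the patterns by inverting $\xi$, and hence a solution of the system. An attack with running time $(2c/b)^{o(b)}=2^{o(\varphi(b))}$ would therefore contradict Lemma 4.1. ∎

### Proof of Theorem 5.4

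Take a rigid system of size $N\ge4$ and an index $j\in[N]$. Let $k$ be the least power of $4$ with $k\ge4N$. Extend the system to $k$ variables by adding at least $3k/8$ copies of $u_1$ and at least $3k/8$ copies of $u_j$, enforced by equalities. Its solutions still form one pair $\pm u$. Merge all equations in base $5$ into one form $F$, as in the proof of Lemma 4.3.

Let $S_1,\dots,S_k$ be the columns of the Sylvester Hadamard matrix. The program consists of the base switches, the checks of Theorem 3.6, and the checks (3) with $F_i=F(S_i\odot\beta)$ and with $5^k$ in place of $5^{3s}$. It has $6k=3b$ forms.

The passing patterns of class $i$ are exactly $(e_i,\pm S_i\odot u)$, and the vectors $S_i\odot u$ form a Hadamard matrix. By Theorem 3.6, $M_{\rm had}$ has exactly one decomposition. Theorem 3.3 turns it into a well-posed instance with a single label and $b=O(N)$. Every input reveals $\pm u$, so Lemma 4.1 gives the first claim.

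For the second claim, $\dim\ker W\ge b$. By Gram–Schmidt and rational rescaling, compute a matrix $U\in\mathbb Q^{n\times b}$ with orthogonal columns in $\ker W$ whose lengths lie in $[1,1.1]$. Put $\psi(v)=(\sqrt k\,\alpha,\beta)$, so that $\|\psi(p)\|_2=\sqrt{2k}$ for every pattern $p$. Using the remark after the proof of Theorem 3.3, replace $\xi$ by $\xi+\rho\,U\psi$. Choose $\rho$ of polynomial bit length so large that every input has norm at most $\frac54\rho\sqrt{2k}$.

The original $\xi$ maps into the row space of $W$, which is orthogonal to the columns of $U$. The pseudoinverse $U^+$ therefore satisfies $U^+x_l=\rho\,\psi(p_l)$, and $\|U^+\|_2\le1$. If $\|\hat x-x_l\|_2\le\|x_l\|_2/5$, then
$$\big\|U^+\hat x/\rho-\psi(p_l)\big\|_2^2\le k/8 .$$

The largest of the first $k$ coordinates of $U^+\hat x/\rho$ identifies the class $i$ of $p_l$, because a mistake would require squared error at least $k/2$. Among the last $k$ coordinates, at most $k/8$ have the wrong sign. Multiplying these signs by $S_i$ gives $\pm u$ with at most $k/8$ errors. Majority votes in the two blocks of copies then give $u_1u_j$.

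Repeat this for every $j$, taking the majority of $O(\log N)$ runs each time. An attack with running time $2^{o(b)}$ would thus solve the system in time $2^{o(N)}$, contradicting Lemma 4.1. ∎
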